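# The Least Confidence Cost of Any Pairwise Comparison Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a distribution on $n$ labels from pairwise conditional samples, to total-variation error $\varepsilon$ with failure probability $\delta$, takes $\Theta(n\log(1/\delta)/\varepsilon^2)$ queries (Dewasurendra). We determine how far a different pairwise oracle can lower the coefficient of $\log(1/\delta)$.

Let the winner of a pair be drawn by any known rule that depends only on the ratio of the two masses. The rule need not be monotone or continuous, and it may be tuned to $n$, $\varepsilon$ and $\delta$. For $\varepsilon$ below a universal constant, the least possible coefficient has order

$$\Gamma=\frac{\log^2 n}{\varepsilon^2}+\frac{n}{\log(4+n\varepsilon^2/\log^2 n)}.$$

Every rule needs $\Omega(\Gamma\log(1/\delta))$ adaptive queries. An explicit mixture of two Bradley–Terry rules, tuned to $n$ and $\varepsilon$, needs $\Theta(n/\varepsilon^2+\Gamma\log(1/\delta))$. At fixed accuracy, no rule therefore saves more than a factor $O(\log n)$.

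We also determine the query complexity of every fixed log-concave rule, up to rule-dependent constant factors in the budget and the accuracy. Such a rule has the pairwise conditional rate exactly when its upset probability is asymptotically of the order of the mass ratio.

## 1 Introduction

A learner wants to estimate a distribution $p$ on $[n]$ and can only ask which of two labels wins a noisy comparison. Under the pairwise conditional (PCOND) oracle, $i$ beats $j$ with probability $p_i/(p_i+p_j)$. Write $L=\log(1/\delta)$. Dewasurendra (n.d.), sharpening Kleinberg et al. (2026), proved that this oracle has minimax complexity $\Theta(nL/\varepsilon^2)$. Ordinary sampling needs only $\Theta((n+L)/\varepsilon^2)$ observations (Canonne, 2020).

The PCOND lower bound rests on one property of the oracle: a label almost never beats another that is $n$ times heavier. This suggests that an oracle with more upsets might remove the confidence cost. We show how much of it can be removed.

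A *comparison rule* is a function $g:(0,\infty)\to[0,1]$ with $g(x)+g(1/x)=1$. Under $g$, label $i$ beats label $j$ with probability $g(p_i/p_j)$. Let $q_g(n,\varepsilon,\delta)$ be the resulting minimax query complexity. The basic examples are

$$g_\beta(x)=\frac{x^\beta}{1+x^\beta},\qquad \beta>0.$$

PCOND is $g_1$. The rule $g_\beta$ arises when comparisons follow the Bradley–Terry model in rewards $\theta_i$ and the target is $p_i\propto e^{\theta_i/\beta}$. This is the setting of KL-regularized preference learning with a uniform reference (Rafailov et al., 2023).

Put

$$A=\frac{\log^2n}{\varepsilon^2},\qquad \Gamma=A+\frac{n}{\log(4+n/A)},\qquad \eta=(4+n/A)^{-1/2},$$

and define

$$g_\star=(1-\eta)\,g_1+\eta\,g_{1/\log n}.\tag{1}$$

**Theorem 1** (Least confidence cost). *There are universal $c,C,\varepsilon_0>0$ such that the following hold whenever $n\ge4$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$.*

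*(a) Every comparison rule satisfies $q_g\ge c\,\Gamma L$.*

*(b) The rule (1) satisfies $q_{g_\star}\le C(n/\varepsilon^2+\Gamma L)$.*

*(c) Every rule with $|g(x)-\frac12|\le|\log x|$, including $g_\star$, satisfies $q_g\ge c(n/\varepsilon^2+\Gamma L)$.*

At fixed $\varepsilon$, the best coefficient is $\Theta(n/\log n)$, against $\Theta(n)$ for PCOND. For $\varepsilon\le n^{-1/2}$, it is $\Theta(\log^2n/\varepsilon^2)$, against $\Theta(n/\varepsilon^2)$. It always exceeds the ordinary-sampling coefficient by a factor $\Omega(\log^2n)$.

Our second result treats a rule that is given in advance. Call $g$ *log-concave* if $0<g<1$ and $t\mapsto\log g(e^t)$ is concave and strictly increasing. This covers logistic, Gaussian and Laplace noise of any scale on differences of log masses. Define

$$\mathcal Q_g(n,\varepsilon,\delta)=\frac n{\varepsilon^2}+\left(\frac n{\log n}+\frac1{\varepsilon^2g(1/n)}+\frac1{g(\varepsilon/n)}\right)L.$$

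**Theorem 2** (Log-concave rules). *For each log-concave rule $g$ there are $c,C,\varepsilon_0>0$, depending only on $g$, such that whenever $n\ge4$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$,*

$$c\,\mathcal Q_g(n,8\varepsilon,\delta)\le q_g(n,\varepsilon,\delta)\le C\,\mathcal Q_g(n,c\varepsilon,\delta).$$

Table 1: Minimax rates, up to constants that may depend on $\beta$.

| Observation model | Complexity |
|---|---|
| Ordinary samples (known) | $(n+L)/\varepsilon^2$ |
| The mixture $g_\star$ | $n/\varepsilon^2+\Gamma L$ |
| $g_\beta$ with $\beta<1$ | $(n+n^\beta L)/\varepsilon^2+nL/\log n$ |
| PCOND, $\beta=1$ (known) | $nL/\varepsilon^2$ |
| $g_\beta$ with $\beta>1$ | $n^\beta L/\varepsilon^{\max\{2,\beta\}}$ |

**Why no rule escapes.** Consider mass ratios between about $\varepsilon n$ and $n$. If comparisons are nearly deterministic throughout this window, they cannot measure how heavy a heavy label is. If they are noisy somewhere in it, a heavy label can pass for an ordinary one, and the learner must inspect all $n$ labels many times. Balancing these cases gives the second term of $\Gamma$. The first term arises because a single Bernoulli parameter must separate about $(\log n)/\varepsilon$ different ratios.

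**Why a mixture is optimal.** The sharp component $g_1$ exposes heavy labels quickly. The rare soft component $g_{1/\log n}$ keeps large ratios measurable. The learner needs only $O(\log n)$ large ratios, so it can afford to measure them slowly.

**Contributions.**

1. We prove a confidence lower bound for all comparison rules and construct a rule that attains it.
2. We determine the rate of each log-concave rule in the sense of Theorem 2, and identify those that share the PCOND rate.
3. We reduce learning $p$ to estimating $O(\log n)$ mass ratios, with no assumption on the dynamic range.

## 2 Model and Algorithm

The learner knows $g$, may randomize, and chooses pairs adaptively. Each response uses fresh randomness. The quantity $q_g(n,\varepsilon,\delta)$ is the least fixed budget that guarantees $\mathbb P_p\{d_{\rm TV}(\widehat p,p)>\varepsilon\}\le\delta$ for every $p$ with positive entries. It is infinite if no budget suffices. Logarithms are natural, and $\mathrm{kl}(v\|u)$ is the divergence between Bernoulli laws. A query of a label against itself is simulated by a fair coin.

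Both upper bounds use one algorithm, with an internal accuracy $0<\xi\le1/192$. It assumes that $g$ extends to a continuous, strictly increasing function on $[0,\infty)$ with $g(0)=0$. It also takes parameters $0<b\le1$, $K\ge\xi^{-2}$ and $1\le\psi\le2\log n$ satisfying

$$g(y)-g(x)\ge b(y-x)\qquad(1\le x\le y\le4),\tag{H1}$$

$$|x-y|\le\xi\left(1+\sqrt K\,\big|\sqrt{g(x)}-\sqrt{g(y)}\big|\right)\qquad(0\le x,y\le4),\tag{H2}$$

$$g(n^{-1/4})\le e^{-b\psi}.\tag{H3}$$

We will verify these conditions for $g_\star$ and for all log-concave rules.

The subroutine $\mathrm{Ratio}(i,a,N)$ queries $\{i,a\}$ a total of $N$ times. If $i$ wins a fraction $\widehat u$ of them, it returns $\widehat x=g^{-1}(\min\{\widehat u,g(4)\})$. With $x=p_i/p_a$, call $D=|\sqrt{\widehat u}-\sqrt{g(x)}|$ the *deviation* of the call. Then

$$\left|\sqrt{g(\widehat x)}-\sqrt{g(\min\{x,4\})}\right|\le D.\tag{2}$$

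**Algorithm 1** (Pivot learner). Set $\ell=\log(6n^2/\delta)$ and $S_1=[n]$.

1. For $j=1,2,\dots$, as long as $s_j=|S_j|$ is positive:
   - Choose a pivot $a_j\in S_j$ by Lemma 4.
   - For each $i\in S_j$, set $\widehat x_i=\mathrm{Ratio}(i,a_j,N_j)$, where
   $$N_j=\left\lceil\frac2{b^4}\sqrt{\frac n{s_j}}\Big(K+\frac\ell\psi\Big)+\frac{K\ell}{s_j}\right\rceil.$$
   - Set $B_j=\{i\in S_j:\widehat x_i\le3\}$ and $S_{j+1}=S_j\setminus B_j$. Abort if $|B_j|<s_j/64$.
2. Choose a nearly heaviest pivot $r$, as described in Section 3.
3. Compute estimates $\widehat y_j\ge0$ of $y_j=p_{a_j}/p_r$, as described in Section 4 or 6.
4. Set $v_i=\widehat x_i\widehat y_j$ for $i\in B_j$, and return $\widehat p=v/\|v\|_1$.

The algorithm also aborts if a selection step returns nothing or if $v=0$. On aborting, it outputs the uniform distribution. In every execution the sizes $s_j$ shrink by a factor of at least $64/63$ per stage. The number $m$ of stages is therefore at most $\min\{n,1+64\log n\}$.

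### 2.1 Why the winner chain is replaced

Dewasurendra's learner records the states of a Markov chain that always keeps the latest winner. Under $g_\beta$, that chain has stationary law proportional to $p_i^\beta$, so its occupation measure estimates the wrong distribution. Moreover, repeating a constant-confidence learner $\Theta(L)$ times already costs $nL/\varepsilon^2$.

Algorithm 1 instead measures each label against a pivot that is not much lighter than it. The error is additive on the scale of that pivot. The next section shows that these scales have a bounded sum.

## 3 Logarithmically Many Ratios Suffice

We use two elementary lemmas, proved in Appendix A.

**Lemma 3** (Deviations). *A call with $N$ queries satisfies $\mathbb P\{ND^2\ge t\}\le2e^{-t}$. For $k$ independent calls with $N_1,\dots,N_k$ queries, $\sum_iN_iD_i^2\le3k+2\ell$ with probability at least $1-e^{-\ell}$.*

Call $a\in S$ *balanced* if at least $|S|/32$ labels of $S$ have $p_i\le2p_a$ and at least $|S|/32$ have $p_i\ge p_a/2$.

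**Lemma 4** (Pivots). *Under (H1), $O_b(\ell^2)$ queries find a balanced label in any nonempty set with probability at least $1-2e^{-\ell}$.*

We first restrict to $L\le L_0:=6+n/\log^2n$. Lemma 6 removes this restriction.

**Proposition 5** (Reduction to pivots). *Assume (H1)–(H3) and $L\le L_0$. Steps 1 and 2 use $O_b(nK+n\ell/\psi)$ queries. With probability at least $1-\delta/2$, they do not abort and*

$$\sum_js_jp_{a_j}\le C_0:=4096,\qquad \max_jy_j\le2,\tag{3}$$

$$\sum_j\sum_{i\in B_j}|\widehat x_ip_{a_j}-p_i|=O_b(\xi).\tag{4}$$

*Proof.* Note that $\ell=O(n/\log^2n)$. Fix a stage and condition on the past and on a balanced pivot. Drop the index $j$, and put $x_i=p_i/p_a$. Balance implies $p_a\le64/s$.

*Progress.* Since $N\ge K(1+\ell/s)$, Lemma 3 and Cauchy–Schwarz give $\sum_{i\in S}D_i\le s\sqrt{3/K}$, except with probability $e^{-\ell}$. By (H2) and (2),

$$\sum_{i\in S}\big|\widehat x_i-\min\{x_i,4\}\big|\le3\xi s.\tag{5}$$

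At least $s/32$ labels have $x_i\le2$. By (5), at most $3\xi s\le s/64$ of them have $\widehat x_i>3$. Hence the stage does not abort.

*Missed labels.* Say that $i$ is *missed* if $x_i>4$ and $\widehat x_i\le3$. For $x_i>4$, Chernoff's bound gives this event probability at most $e^{-Nk_i}$, where $k_i=\mathrm{kl}(g(3)\|g(x_i))$. Pinsker's inequality and (H1) give $k_i\ge2b^2$.

If also $x_i>n^{1/4}$, then (H3) and $1-g(3)\ge b$ give

$$k_i\ge(1-g(3))\log\frac1{g(1/x_i)}-\log2\ge b^2\psi-1.$$

Thus $b^2\psi\le k_i+1\le2k_i/b^2$, and so $Nk_i\ge\ell$. If instead $s\le n/\psi^2$, then $N\ge2\ell/b^4$, and $Nk_i\ge\ell$ for every $x_i>4$. Outside an event of probability $ne^{-\ell}$, a label can therefore be missed only if $s>n/\psi^2$ and $4<x_i\le n^{1/4}$.

Let $M$ be the total mass of the missed labels in this last range. Each has mass at most $\bar p=64n^{1/4}/s$. Take $\lambda=b^2N/\bar p$, so that $e^{\lambda p_i}-1\le\lambda p_ie^{b^2N}$. By independence,

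$$\mathbb Ee^{\lambda M}\le\exp\Big(\sum_ie^{-2b^2N}\lambda p_ie^{b^2N}\Big)\le\exp\big(\lambda e^{-b^2N}\big).$$

Except with probability $e^{-\ell}$, it follows that

$$M\le e^{-b^2N}+\frac\ell\lambda\le\frac{1+\ell\bar p}{b^2N}.$$

We have $K+\ell/\psi\ge\xi^{-1}\max\{1,\sqrt{\ell/\psi}\}$ and $\ell=O(n)$. Substituting in $N$ gives

$$M=O_b(\xi)\left(\sqrt{\frac sn}+\frac{\sqrt\psi\,n^{1/4}}{\sqrt s}\right).$$

Both terms sum geometrically over the stages with $s>n/\psi^2$. The total missed mass is therefore

$$O_b(\xi)\big(1+\psi^{3/2}n^{-1/4}\big)=O_b(\xi).\tag{6}$$

*Sum of the scales.* For $0<t\le n$, let $P(t)$ be the $\lceil t\rceil$-th largest mass of $p$. Balance gives $P(s_j/32)\ge p_{a_j}/2$. With $s_{m+1}=0$,

$$1\ge\sum_j\int_{s_{j+1}/32}^{s_j/32}P(t)\,dt\ge\sum_j\frac{s_j}{2048}\cdot\frac{p_{a_j}}2.$$

This is the first part of (3). By (5), labels that are not missed contribute at most $3C_0\xi$ to (4). A missed label contributes at most its mass, so (6) proves (4).

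*The reference.* For each ordered pair $(a,a')$ of pivots, make $\lceil2\ell/b^2\rceil$ queries. Say that $a$ dominates $a'$ if it wins a fraction greater than $g(3/2)$. Step 2 returns any undominated pivot.

By Hoeffding's inequality and (H1), outside an event of probability $m^2e^{-\ell}$, domination never occurs when $p_a\le p_{a'}$ and always occurs when $p_a\ge2p_{a'}$. The heaviest pivot is then undominated, and every undominated pivot satisfies the second part of (3).

*Totals.* The failure probability is at most $(n(n+4)+n^2)e^{-\ell}\le\delta/2$. The Ratio calls cost $O_b(nK+n\ell/\psi+K\ell\log n)$. The selections cost $O_b(\ell^2\log n+\ell\log^2n)$. Since $\ell=O(n/\log^2n)$ and $\psi\le2\log n$, both are within the stated budget. ∎

It remains for Step 3 to achieve

$$p_r\sum_js_j|\widehat y_j-y_j|=O(\xi).\tag{7}$$

Indeed, for $i\in B_j$,

$$|p_rv_i-p_i|\le|\widehat x_ip_{a_j}-p_i|+3p_r|\widehat y_j-y_j|.$$

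Normalizing a nonnegative vector at most doubles its $L_1$ distance from $p$. Hence (4) and (7) give $d_{\rm TV}(\widehat p,p)\le\|p_rv-p\|_1=O(\xi)$.

## 4 The Mixture and Confidence Amplification

We prove Theorem 1(b). Fix $g=g_\star$, and let $\xi$ be a sufficiently small constant multiple of $\varepsilon$.

**The hypotheses.** Since $\eta\le1/2$, we have $g'(x)\ge\frac12(1+x)^{-2}\ge1/50$ on $(0,4]$. Hence $(\sqrt g)'\ge1/100$ there. Conditions (H1) and (H2) hold with $b=1/50$ and $K=10^4/\xi^2$.

Take $\psi=\log(4+n/A)$, which lies in $[1,2\log n]$. Then $\eta=e^{-\psi/2}$, and

$$g(n^{-1/4})\le\min\{\tfrac12,\,n^{-1/4}+\eta\}\le\min\{\tfrac12,\,2e^{-\psi/8}\}\le e^{-\psi/16}.$$

This proves (H3).

**Large ratios remain measurable.** Let $\tau=1/\log n\le1$. For $\beta\le1$ and $0<y\le4$,

$$yg_\beta'(y)=\beta g_\beta(y)(1-g_\beta(y))\ge\beta g_\beta(y)/5.$$

Thus $yg'(y)\ge\tau g(y)/5$. Also $g(y)\ge\eta y^\tau/5$. Using $n^{-\tau/2}=e^{-1/2}$, we obtain

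$$(\sqrt g)'(y)\ge\frac{\tau\sqrt\eta}{10\sqrt5}\,y^{\tau/2-1}\ge\frac{\tau\sqrt\eta}{10\sqrt5}\Big(y+\frac1n\Big)^{\tau/2-1}\ge\frac{\tau\sqrt\eta}{40\,(y+1/n)}.$$

With $H=1600\log^2n/\eta$, integration gives

$$\left|\log\frac{y+1/n}{y'+1/n}\right|\le\sqrt H\,\left|\sqrt{g(y)}-\sqrt{g(y')}\right|\qquad(0\le y,y'\le4).\tag{8}$$

**Step 3 in two rounds.** Put $w_j=s_j(y_j+1/n)$ and $W=\sum_jw_j$. By (3) and $\sum_js_j\le64n$, we have $p_rW\le C_0+64$. Let $\ell'=3m+2\ell=O(\ell)$. Any estimate of $y_j$ gives an estimate of $w_j$ through the same formula.

First call $\mathrm{Ratio}(a_j,r,\lceil4H\ell'\rceil)$ for each $j$, and let $\widetilde w_j$ be the resulting estimates. By Lemma 3 and (8), all are within a factor of two of the truth, except with probability $e^{-\ell}$.

Next set $\mu_j=\widetilde w_j/\sum_k\widetilde w_k$ and call $\mathrm{Ratio}(a_j,r,T_j)$ with $T_j=\lceil H\ell'\mu_j/\xi^2\rceil$. Clip the new estimate of $w_j$ to $[\widetilde w_j/2,2\widetilde w_j]$, and call the result $\widehat w_j$. Set $\widehat y_j=\widehat w_j/s_j-1/n$, which is nonnegative.

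The clipping interval contains $w_j$, so (8) gives $|\widehat w_j-w_j|\le2\widetilde w_j\sqrt H\,D_j$. Apply Jensen's inequality, and then Lemma 3 conditionally on the first round. Except with probability $e^{-\ell}$,

$$\sum_j|\widehat w_j-w_j|\le4W\Big(H\sum_j\mu_jD_j^2\Big)^{1/2}\le4W\xi\Big(\frac1{\ell'}\sum_jT_jD_j^2\Big)^{1/2}\le4W\xi.$$

This proves (7), with failure probability at most $2e^{-\ell}\le\delta/2$.

**The budget.** Step 3 uses $O(H\ell(\log n+\varepsilon^{-2}))$ queries. We have

$$H\log n=O(\sqrt n\log^3n)=O(n/\log n)=O(\Gamma),\qquad \frac H{\varepsilon^2}=1600A\sqrt{4+\frac nA}=O(\Gamma).$$

The last bound uses $\sqrt{4+t}=O(1+t/\log(4+t))$. Together with Proposition 5, the total is $O(n/\varepsilon^2+\Gamma\ell)$.

Since $\ell=L+O(\log n)$, it remains to check that $\Gamma\log n=O(n/\varepsilon^2)$. This is clear for $A\log n$. It is also clear for $n\log n/\psi$ when $\varepsilon^{-2}\ge\log n$. Otherwise $A\le\log^3n$, so $\psi=\Omega(\log n)$ and the bound again holds. This proves Theorem 1(b) for $L\le L_0$.

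**Lemma 6** (Amplification). *Suppose $U+VL_0$ queries give accuracy $\varepsilon/3$ with failure probability $e^{-L_0}$. For $L>L_0$, $O((V+U/L_0)L)$ queries give accuracy $\varepsilon$ with failure probability $e^{-L}$.*

*Proof.* Make $R=\lceil4L/L_0\rceil$ independent runs. At least half fail with probability at most $2^Re^{-L_0R/2}\le e^{-L}$. Otherwise some output is within $2\varepsilon/3$ of more than half of the outputs. Any such output is within $\varepsilon$ of $p$. ∎

Here $U=O(n/\varepsilon^2)$ and $V=O(\Gamma)$. Since $U/L_0=O(A)$, Theorem 1(b) follows for all $L$.

## 5 Every Rule Pays the Confidence Cost

In this section $g$ is arbitrary and $\varepsilon\le1/256$. A learner distinguishes any two targets at distance greater than $2\varepsilon$, with both error probabilities at most $\delta$. We use $\log(1/(4\delta))\ge L/3$ and two standard testing bounds (Tsybakov, 2009). The errors of any test between laws $P$ and $P'$ sum to at least $\frac12(\int\sqrt{dP\,dP'})^2$, and to at least $\frac12e^{-D_{\rm KL}(P\|P')}$.

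Let $p^{k,x}$ be proportional to $x$ on the first $k$ labels and to $1$ on the others. Define the angle $\phi(x)=\arcsin\sqrt{g(x)}$.

**Lemma 7** (Two levels). *Suppose $d_{\rm TV}(p^{k,x},p^{k,y})>2\varepsilon$ for some $k$, and $|\phi(x)-\phi(y)|\le\Delta\le1$. Then $q_g\ge L/(6\Delta^2)$. Such a $k$ exists whenever $1\le x\le n$ and $y\ge e^{32\varepsilon}x$.*

*Proof.* A query within a level returns a fair coin. A query across levels returns a Bernoulli variable with mean $g(x)$ or $g(y)$, according to the target. Any adaptive learner with budget $Q$ can thus be simulated from $Q$ independent copies of that variable.

The two Bernoulli laws have Hellinger affinity $\cos(\phi(x)-\phi(y))\ge e^{-\Delta^2}$. Hence $2\delta\ge\frac12e^{-2Q\Delta^2}$, which proves the bound.

For the last assertion, take $k=\lceil n/(2x)\rceil\le2n/3$. The odds $o=kx/(n-k)$ of the first level lie in $[1/2,9/2]$. The mass $o/(1+o)$ of that level has derivative $o/(1+o)^2$ with respect to $\log o$. This exceeds $1/15$ on $[1/2,9e/2]$. Multiplying $x$ by $e^{32\varepsilon}$ therefore raises the mass by more than $2\varepsilon$. ∎

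**Lemma 8** (A nearly deterministic window). *Let $1\le h\le\log n$ and $0<\zeta\le1/2$. If $\min\{g,1-g\}\le\zeta$ throughout $[ne^{-h},n]$, then*

$$q_g=\Omega\left(\frac{h^2L}{\zeta\varepsilon^2}\right).$$

*Proof.* The window contains a geometric progression with ratio $e^{32\varepsilon}$ and $M\ge h/(32\varepsilon)\ge8$ terms. Their angles lie in two intervals, each of length $\arcsin\sqrt\zeta\le2\sqrt\zeta$. One interval receives at least $M/2$ terms. Two of these have angles differing by at most

$$\frac{2\sqrt\zeta}{M/2-1}\le\frac{256\,\varepsilon\sqrt\zeta}h\le1.$$

Apply Lemma 7 to these two terms. ∎

**Lemma 9** (A hidden heavy label). *Suppose $\max\{2,11\varepsilon n\}\le x\le n$ and $\min\{g(x),1-g(x)\}\ge\zeta>0$. Then*

$$q_g\ge\frac{nL}{3\log(1/\zeta)}.$$

*Proof.* Run a learner with budget $Q$ on the uniform distribution. Some label appears in at most $2Q/n$ queries in expectation. Multiply its mass by $x$ and renormalize. The distance from uniform is

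$$\frac{(x-1)(n-1)}{n(x+n-1)}\ge\frac{3x}{16n}>2\varepsilon.$$

Only queries containing that label change their law. Each has divergence

$$\mathrm{kl}\big(\tfrac12\,\|\,g(x)\big)=\tfrac12\log\frac1{4g(x)(1-g(x))}\le\tfrac12\log\frac1\zeta.$$

By the chain rule, the transcript divergence is at most $(Q/n)\log(1/\zeta)$. It must be at least $\log(1/(4\delta))$. ∎

*Proof of Theorem 1(a).* Every rule satisfies the hypothesis of Lemma 8 with $h=\log n$ and $\zeta=1/2$. Hence $q_g=\Omega(AL)$. This finishes the proof if $A\ge n$ or if $n$ is bounded by a constant.

Assume that $n$ is large and $A<n$, so $\varepsilon>n^{-1/2}$. Set

$$h=\log\frac1{11\varepsilon}\in[1,\log n],\qquad A'=\frac{h^2}{\varepsilon^2}\in[1,A],\qquad\zeta=\frac{A'}{2n}.$$

If $\min\{g,1-g\}\le\zeta$ throughout $[11\varepsilon n,n]$, Lemma 8 gives $q_g=\Omega(nL)$. Otherwise Lemma 9 gives $q_g\ge nL/(3\log(2n/A'))$.

It remains to show that $\log(2n/A')=O(\log(4+n/A))$. If $\varepsilon\le n^{-1/4}$, then $h\ge\frac18\log n$ for large $n$, so $A'\ge A/64$. If $\varepsilon>n^{-1/4}$, then $\log(4+n/A)=\Omega(\log n)$, while $A'\ge1$. In both cases the claim follows. Combining with $q_g=\Omega(AL)$ proves the theorem. ∎

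The dimension term comes from the usual hypercube argument, given in Appendix B.

**Lemma 10** (Dimension). *If $|g(x)-\frac12|\le\Lambda|\log x|$ on $[1/2,2]$, then $q_g=\Omega_\Lambda(n/\varepsilon^2)$ for $\varepsilon$ below a constant depending on $\Lambda$.*

Part (a) and Lemma 10 prove Theorem 1(c). The rule $g_\star$ qualifies because $|g_\beta(x)-\frac12|\le\frac\beta4|\log x|$.

## 6 The Tail Determines the Rate of a Log-Concave Rule

We now prove Theorem 2. Constants in this section depend on $g$. Let $f(t)=\log g(e^t)$, and write $f'$ for its right derivative, which is positive and nonincreasing. Put $\kappa=\min\{1,f'(\log4)\}$. Then

$$g(y)\ge(y/x)^\kappa g(x)\qquad(0<x\le y\le4).\tag{9}$$

In particular, $g$ extends continuously with $g(0)=0$. It is locally Lipschitz on $(0,\infty)$.

### 6.1 Upper bound

**Lemma 11** (Inversion). *If $0<\alpha\le\omega\le4$ and $x,y\in[0,\omega]$, then*

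$$|x-y|\le\alpha+\frac2\kappa\left(\frac{\alpha^2}{g(\alpha)}+\frac{\omega^2}{g(\omega)}\right)^{1/2}\left|\sqrt{g(x)}-\sqrt{g(y)}\right|.$$

*Proof.* Almost everywhere on $(0,4]$, we have $(\sqrt g)'(z)\ge\kappa\sqrt{g(z)}/(2z)$. The logarithm of $z^2/g(z)$ is convex in $\log z$, so its maximum on $[\alpha,\omega]$ is at an endpoint. Integrate between $\max\{x,\alpha\}$ and $\max\{y,\alpha\}$. ∎

Let $\xi$ be a sufficiently small multiple of $\varepsilon$, and set

$$G=\frac1{\xi^2g(1/n)}+\frac1{g(\xi/n)}.$$

**Steps 1 and 2.** By (9), conditions (H1) and (H3) hold with $b=\kappa/8$ and $\psi=\log n$. Lemma 11 with $\alpha=\xi$ and $\omega=4$ gives (H2) with

$$K=4\kappa^{-2}\big(1/g(\xi)+32/\xi^2\big).$$

If $f'(\log\xi)\ge1$, then $g(\xi/n)\le g(\xi)/n$. Otherwise $g(\xi)\ge\xi/2$. In either case $nK=O(n/\xi^2+G)$. For $L\le L_0$, Proposition 5 therefore uses $O(n/\xi^2+G+nL/\log n)$ queries.

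**Step 3.** Put

$$\rho_j=\frac{s_j}n,\qquad\xi_j=\xi\rho_j^{\kappa/4},\qquad G_j=\frac1{\xi_j^2g(1/s_j)}+\frac1{g(\xi_j/s_j)},\qquad C_1=\frac{4(C_0+1)^2}{\kappa^2}.$$

Set $\widehat y_j=\mathrm{Ratio}(a_j,r,\lceil C_1G_j(L+j+2)\rceil)$. Applying (9) to each term gives $G_j\le\rho_j^{\kappa/2}G$. Since $\rho_j\le(63/64)^{j-1}$ and $G_j\ge1$, these calls cost $O(GL)$ in total. By Lemma 3, with probability at least $1-\delta/2$, every deviation satisfies $D_j\le(C_1G_j)^{-1/2}$.

Fix $j$ and let $\theta=s_jp_r\le s_j$. By (3), $\theta y_j\le C_0$. We claim that $\theta|\widehat y_j-y_j|\le2\xi_j$. Take

$$\alpha=\xi_j/\theta,\qquad\omega=\min\{4,(C_0+1)/\theta\}.$$

If $\alpha>4$, the claim is immediate. Otherwise $\xi_j/s_j\le\alpha\le\omega$ and $\omega\ge\max\{y_j,1/s_j\}$. Hence

$$\theta^2\left(\frac{\alpha^2}{g(\alpha)}+\frac{\omega^2}{g(\omega)}\right)\le(C_0+1)^2\xi_j^2G_j.$$

Lemma 11 now gives $\theta\,|\min\{\widehat y_j,\omega\}-y_j|\le2\xi_j$. If $\widehat y_j>\omega$, then $\theta\omega=C_0+1$ and the left side is at least $1$, a contradiction. This proves the claim. Summing it over $j$ proves (7).

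Thus, for $L\le L_0$, the budget is $O(U+VL)$ with $U=n/\xi^2$ and $V=G+n/\log n$. By (9), $1/g(1/n)\ge n^\kappa$, so $U/L_0\le\log^2n/\xi^2=O(G)$. Lemma 6 extends the bound to all $L$.

### 6.2 Lower bound

Lemma 10 supplies the term $n/\varepsilon^2$, and Theorem 1(a) supplies $nL/\log n$. For the other terms, note that $\phi(x)=\pi/2-\phi(1/x)$.

The last $n-1$ labels have total mass at most $\varepsilon$ under $p^{1,n/\varepsilon}$. They have total mass at least $6\varepsilon/(1+6\varepsilon)\ge4\varepsilon$ under $p^{1,n/(8\varepsilon)}$. The two angles differ by at most $\phi(8\varepsilon/n)\le\min\{\pi/4,2\sqrt{g(8\varepsilon/n)}\}$. Lemma 7 gives

$$q_g=\Omega\big(L/g(8\varepsilon/n)\big).\tag{10}$$

It remains to prove $q_g=\Omega(L/(\varepsilon^2g(1/n)))$. If $f'(-1-\log n)>2$, then $g(8\varepsilon/n)\le(8e\varepsilon)^2g(1/n)$, and (10) suffices.

Otherwise $g(e^{-32\varepsilon}/n)\ge e^{-64\varepsilon}g(1/n)$. Since $\arcsin$ is $\sqrt2$-Lipschitz on $[0,1/\sqrt2]$,

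$$|\phi(n)-\phi(ne^{32\varepsilon})|\le32\sqrt2\,\varepsilon\sqrt{g(1/n)}.$$

Lemma 7 gives the required bound. This completes the proof of Theorem 2. ∎

### 6.3 Examples and the critical tail

Substituting $g_\beta(x)=\Theta(x^\beta)$ for $x\le1$ gives the corresponding rows of Table 1. For the Thurstone rule $g(x)=\Phi(\log x)$, where $\Phi$ is the standard normal distribution function, fixed small $\varepsilon$ and $\delta$ give

$$q_g=\exp\big((\tfrac12+o(1))\log^2n\big).$$

Gaussian noise thus makes the problem superpolynomial.

**Corollary 12** (When the PCOND rate holds). *A log-concave rule has $q_g=\Theta(nL/\varepsilon^2)$ throughout the range of Theorem 2 if and only if $g(x)=\Theta(x)$ as $x\to0$.*

*Proof.* Sufficiency follows by substitution. For necessity, fix $\varepsilon$. The lower bound of Theorem 2 forces $g(1/n)=\Omega(1/n)$. The upper bound at $L=n$ forces $n=O(n/\log n+1/g(c\varepsilon/n))$, so $g(c\varepsilon/n)=O(1/n)$. Monotonicity gives the conclusion. ∎

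## 7 Related Work and Scope

**Conditional learning.** The closest result is Dewasurendra's theorem for $g_1$. Its hard pair is the case $k=1$, $x\approx n$ of Lemma 7. Varying $k$ is what lets us treat all rules. Kleinberg et al. (2026) vary the available menus while keeping the conditional response law. Chierichetti et al. (2026) learn a multinomial logit model on all menus at once, using $O(n\log n/\varepsilon^2)$ pair queries. They measure labels against cluster centers and then compare the centers, a plan that Algorithm 1 shares. Reference labels also appear in Canonne et al. (2015). None of these rates concerns a general comparison rule.

**Noisy selection.** Shrinking a candidate set geometrically while increasing the effort per candidate follows median elimination (Even-Dar et al., 2002). Lemma 4 uses the Borda reduction (Jamieson et al., 2015), and Lemma 6 is the majority device of Nemirovski and Yudin (1983). Lemma 9 adapts the standard argument of altering a rarely inspected item (Feige et al., 1994; Mannor and Tsitsiklis, 2004). The new step is to combine it with Lemma 8, which applies whenever the rule is too deterministic for that argument.

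**Other noise models.** Gaussian comparisons go back to Thurstone (1927). Shah et al. (2015) obtain minimax rates for Thurstone and Bradley–Terry scores under fixed designs, squared loss and a bounded score range. Theorem 2 depends on the tail that such a range excludes. Pedramfar and Ravanbakhsh (2025) study softmax targets when noisy numerical scores are observed.

**Limits and open directions.** Our rules are known to the learner, have two outcomes, and depend only on the mass ratio. The lower bounds do not cover draws, graded responses, or a learner that changes the rule between queries. Over all rules, the bounds of Theorem 1 match when $\Gamma L\ge n/\varepsilon^2$. At lower confidence we prove optimality only under the condition in part (c). The constants in Theorem 2 are not uniform in $g$. For Gaussian tails, its two bounds match only after rescaling the accuracy.

## 8 Conclusion

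Changing the comparison rule can lower the PCOND confidence coefficient from $n/\varepsilon^2$ to order $\Gamma$, and no further. Rare upsets make a heavy label hard to weigh, while frequent upsets make it hard to find. A mixture of two Bradley–Terry rules balances these costs optimally.

## A Deviations and Pivots

*Proof of Lemma 3.* KL divergence dominates squared Hellinger distance, so $\mathrm{kl}(v\|u)\ge(\sqrt v-\sqrt u)^2$. Chernoff's bound on each tail gives $\mathbb P\{ND^2\ge t\}\le2e^{-t}$. Therefore

$$\mathbb Ee^{ND^2/2}\le1+\int_0^\infty e^{-t/2}\,dt=3.$$

By independence and Markov's inequality, $\sum_iN_iD_i^2\le2k\log3+2\ell$ with probability at least $1-e^{-\ell}$. Finally, $2\log3<3$. ∎

*Proof of Lemma 4.* A *match* between two labels is a majority vote over the least odd number of queries that is at least $2/b^2$. A label that is no lighter than its opponent wins with probability at least $1/2$. By (H1) and Hoeffding's inequality, a label that is at least twice as heavy wins with probability at least $31/32$.

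Let $s=|S|$. Define the *score* of $a$ as its probability of winning a match against a uniform member of $S$. The label of rank $k$ in increasing order of mass has score between $k/(2s)$ and $1-(s-k+1)/(2s)$. Hence at least half of the labels have scores in $[1/8,7/8]$.

Draw $\lceil2\ell\rceil$ independent uniform candidates. One of them has such a score, except with probability $e^{-\ell}$. With $O(\ell)$ matches per candidate, all their scores are estimated to within $1/32$, except with probability $e^{-\ell}$. Return any candidate whose estimate lies in $[3/32,29/32]$.

On these events a label $a$ is returned, and its score lies in $[1/16,15/16]$. If a fraction $z$ of $S$ has $p_i\le2p_a$, the score is at most $z+1/32$. Thus $z\ge1/32$. The other balance condition follows symmetrically. ∎

## B The Dimension Term

*Proof of Lemma 10.* Let $d=\lfloor n/2\rfloor$ and $\alpha=24\varepsilon$. Assume $\alpha\le1/3$ and $3\Lambda\alpha\le1/4$. For $\sigma\in\{\pm1\}^d$, give labels $2i-1$ and $2i$ the masses $(1+\alpha\sigma_i)/n$ and $(1-\alpha\sigma_i)/n$. Give a leftover label mass $1/n$. Let $\mathsf P_\sigma$ be the transcript law of a learner with budget $Q$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped.

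Estimate $\sigma_i$ by the sign of $\widehat p_{2i-1}-\widehat p_{2i}$. Each wrong sign contributes at least $2\alpha/n$ to $\|\widehat p-p\|_1$. An $\varepsilon$-accurate output therefore has at most $n/24\le d/8$ wrong signs. Since $\delta\le1/8$, the expected fraction of wrong signs is at most $1/4$.

For uniform $\sigma$ and $i$, that fraction is at least $\frac12\big(1-\mathbb E\,d_{\rm TV}(\mathsf P_\sigma,\mathsf P_{\sigma^i})\big)$. Pinsker's and Jensen's inequalities then give $\mathbb E\,D_{\rm KL}(\mathsf P_\sigma\|\mathsf P_{\sigma^i})\ge1/2$.

Every mass ratio has logarithm at most $3\alpha$ in absolute value, so every winning probability is within $3\Lambda\alpha$ of $1/2$. The bound $\mathrm{kl}(v\|u)\le(v-u)^2/(u(1-u))$ limits the divergence of one query to $192\Lambda^2\alpha^2$. A query is affected by at most two coordinates of $\sigma$. By the chain rule,

$$\frac12\le\frac{2Q}d\cdot192\Lambda^2\alpha^2.$$

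Hence $Q=\Omega(n/(\Lambda^2\varepsilon^2))$. ∎

## References

Canonne, C. L. (2020). A short note on learning discrete distributions. arXiv:2002.11457.

Canonne, C. L., Ron, D., and Servedio, R. A. (2015). Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 44(3):540–616.

Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.

Dewasurendra, P. (n.d.). The confidence cost of pairwise distribution learning. Manuscript.

Even-Dar, E., Mannor, S., and Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018.

Jamieson, K., Katariya, S., Deshpande, A., and Nowak, R. (2015). Sparse dueling bandits. In *AISTATS*.

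Kleinberg, J., Saberi, A., Tan, X., and Velegkas, G. (2026). Learning distributions from multiple data providers. arXiv:2607.24732.

Mannor, S. and Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pedramfar, M. and Ravanbakhsh, S. (2025). Multi-armed sampling problem and the end of exploration. arXiv:2507.10797.

Rafailov, R., Sharma, A., Mitchell, E., Ermon, S., Manning, C. D., and Finn, C. (2023). Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*.

Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., and Wainwright, M. J. (2015). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. In *AISTATS*.

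Thurstone, L. L. (1927). A law of comparative judgment. *Psychological Review*, 34(4):273–286.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
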